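\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

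\title[The critical gain for inhibitory neural fields]{The critical gain for ergodicity of almost symmetric inhibitory stochastic neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider stochastic neural fields with decay rate $\alpha$ and a non-decreasing Lipschitz activation function $f$. The connectivity operator $K$ has a non-positive symmetric part, and its antisymmetric part is at most $\eps$ times the symmetric part. We determine, as $\eps\to0$, the gain $\|K\|\Lip(f)/\alpha$ up to which all such fields with additive trace class noise have a unique invariant measure. It equals
\[(1+o(1))\Big(\frac{4\log(1/\eps)}{\pi\eps}\Big)^2.\]
Below any fixed fraction of this value, and for small $\eps$, we prove exponential mixing, also for sufficiently weak multiplicative noise. Contraction in a fixed Hilbert norm cannot reach beyond $(4+o(1))\eps^{-2}$. Sharpness is shown by fields with logistic activation which are globally stable without noise, but have at least two invariant measures under an additive noise of rank two.
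\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Neural field equations, which go back in the present form to Amari \cite{Amari}, describe the voltage in a piece of cortex $U\subset\R^d$ as a balance between decay and nonlocal input. With Gaussian fluctuations, the model reads
\begin{equation}\label{eq:model}
du(t)=\big(-\alpha u(t)+KF(u(t))\big)\,dt+B(u(t))\,dW(t),\qquad u(0)\in H:=L^2(U,\rho).
\end{equation}
Here $\alpha>0$, $\rho$ is a weight, $F(u):=f\circ u$ for an activation function $f:\R\to\R$, and $W$ is a cylindrical Wiener process. The connectivity enters through the operator
\[(Ku)(p):=\int_U w(p,p')u(p')\,dp',\qquad \hat K:=\tfrac12(K+K^*),\qquad\check K:=\tfrac12(K-K^*).\]
We call the dimensionless number
\[\Gcal:=\frac{\|K\|_{L(H)}\Lip(f)}{\alpha}\]
the \emph{gain} of the field.

Well-posedness of \eqref{eq:model} is treated in \cite{KR,FI,OT}. Otsetova and T\"olle \cite{OT} prove exponential ergodicity when $\Gcal<1$, with a correction for multiplicative noise and under further structural assumptions. They use the nonlocal Hilbert space $H_1$ of \cite{KT}, and they admit non-symmetric kernels for which $\hat K$ is semidefinite and dominates $\check K$ with a constant $C_{\check K}$. They also single out the \emph{inhibitory} case $\hat K\le0$ with non-decreasing $f$. In that case their contraction estimate in $H_1$ does not involve the size of $K$, but it needs exact symmetry, $C_{\check K}=0$; see \cite[Subsection 4.4]{OT}. Without noise, symmetry plays no such role. Finite inhibitory networks converge to a unique equilibrium whatever the gain and the antisymmetric part \cite{FT}; see \cite{RBBC} for recent developments.

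This suggests the following question. \emph{If an inhibitory kernel is symmetric only up to $C_{\check K}\le\eps$, how strong may it be before ergodicity can be lost?} Set
\[G(\eps):=\Big(\frac{4\log(1/\eps)}{\pi\eps}\Big)^2.\]
Our answer uses two assumptions, stated in Section \ref{sec:2}. Assumption \ref{assu:f} asks that $f$ be non-decreasing and Lipschitz, and that $B$ be Lipschitz with constant $\sqrt{C_B}$. Assumption \ref{assu:K} asks that $\hat K\le0$ and $\|\check Kv\|\le\eps\|\hat Kv\|$ for all $v\in H$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $\eps_0>0$ such that the following holds for all $\eps\in(0,\eps_0]$.
\begin{enumerate}
\item There is $c=c(\eps,\delta)>0$ such that, under Assumptions \ref{assu:f} and \ref{assu:K}, if
\[\Gcal\le(1-\delta)G(\eps)\qquad\text{and}\qquad C_B\le c\alpha,\]
then \eqref{eq:model} has exactly one invariant probability measure on $H$, and this measure is exponentially mixing.
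\item Let $\alpha>0$ and $H=L^2([0,1])$, and let $f$ be the logistic function, or any function as in Assumption \ref{assu:sig}. There are a bounded kernel of finite rank satisfying Assumption \ref{assu:K} with
\[\Gcal\le(1+\delta)G(\eps),\]
and a constant $B\in L_2(\R^2,H)$, such that \eqref{eq:model} has at least two invariant probability measures. With $B=0$, the same field has a globally exponentially stable equilibrium.
\end{enumerate}
\end{theorem}

Part (i) is Theorem \ref{thm:unique} below, and part (ii) is proved in Subsection \ref{subsec:two}. Define the \emph{critical gain} $\Gcal_c(\eps)$ as the infimum of $\Gcal$ over all fields with additive noise which satisfy Assumptions \ref{assu:f} and \ref{assu:K} and fail to be uniquely ergodic. Then Theorem \ref{thm:main} gives
\[\lim_{\eps\to0}\Gcal_c(\eps)/G(\eps)=1.\]
In particular, no positive bound on the asymmetry guarantees ergodicity at every gain. Part (i) needs neither compactness of $K$ nor an $H_1$-valued noise. It therefore applies also to convolution kernels on $\R^d$ that satisfy Assumption \ref{assu:K}, a case excluded from the ergodic results of \cite{OT}.

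Apart from \cite{OT}, the closest results concern contraction of finite Hopfield networks. Symmetric weights are treated in \cite{KES,CGDRB}. For general weights, \cite{GPKB} gives matrix inequalities for contraction in a weighted Euclidean norm, in the tradition of the circle criterion \cite{Z}. Under Assumption \ref{assu:K}, the circle criterion covers $\Gcal<4\eps^{-2}$. Example \ref{ex:norm} shows that no contraction argument in a fixed Hilbert norm does asymptotically better. Part (i) exceeds this barrier by the unbounded factor $(\frac2\pi\log\frac1\eps)^2$.

The proof of (i) is a frequency domain argument in the spirit of integral quadratic constraints \cite{MR}. Its main step compares the difference of two solutions with its modulus, on all time scales between $1$ and $1/\eps$ at once. For (ii), we construct an unstable traveling wave which nearly saturates this comparison. A feedforward part of the field then turns the noise into an input that sustains the wave. The second invariant measure arises because an invariant subspace becomes repelling, a mechanism known from \cite{CZH,BBP}. Other borrowed ideas are credited where they are used.

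Theorem \ref{thm:main} is a worst case statement over kernels and noises. The noise in (ii) is degenerate, and inhibition is meant as in \cite{OT}, so $w$ need not have a pointwise sign. We do not determine $\Gcal_c(\eps)$ for fixed $\eps$, and our construction does not cover the ReLU or the hyperbolic tangent.

\subsection*{Notation}
We write $L(H)$ for the bounded operators and $L_2(V,H)$ for the Hilbert--Schmidt operators. A hat and a check denote the symmetric and antisymmetric part of any operator. A tilde denotes a Fourier transform. On $\R$ it is the unitary one, and on $\T:=\R/2\pi\mathbb Z$ we set $\tilde X(n):=\int_\T e^{-int}X(t)\,dt$. Complex inner products are linear in the first argument. Throughout, $N:=\log(1/\eps)$.

\subsection*{Organization of the paper}
Section \ref{sec:2} contains the assumptions and an example. In Section \ref{sec:3} we bound the growth of the linearized equation and deduce mixing. In Section \ref{sec:4} we construct the unstable wave, the random input, and finally the field with two invariant measures.

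\section{Assumptions and examples}\label{sec:2}

Let $U\subset\R^d$ be the closure of a non-empty open set, and let $\rho\in L^1_{\mathrm{loc}}(U)$ be positive a.e. Let $W$ be a cylindrical Wiener process in a separable Hilbert space $V$.

\subsection{Assumptions for uniqueness of invariant measures}

\begin{assumption}\label{assu:f}
The function $f$ is Lipschitz continuous and non-decreasing, and either $f(0)=0$ or $\rho\in L^1(U)$. The map $B:H\to L_2(V,H)$ satisfies
\[\|B(u)-B(v)\|^2_{L_2(V,H)}\le C_B\|u-v\|^2,\qquad u,v\in H.\]
\end{assumption}

Additive noise corresponds to $C_B=0$, and its size is not restricted.

\begin{assumption}\label{assu:K}
We have $K\in L(H)$, and for every $v\in H$,
\[\langle\hat Kv,v\rangle\le0,\qquad\|\check Kv\|\le\eps\|\hat Kv\|.\]
\end{assumption}

By Douglas' lemma \cite{D}, the last condition says that $\check K=\hat KT$ with $\|T\|\le\eps$. This is the condition $\|\hat K^{-1}\check K\|\le C_{\check K}$ of \cite{OT} with $C_{\check K}=\eps$, read as including $\operatorname{ran}\check K\subset\operatorname{ran}\hat K$.

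Under these assumptions the coefficients of \eqref{eq:model} are globally Lipschitz. Hence every $v\in H$ gives a unique continuous solution $u(t;v)$, and $\sup_{t\le T}\E\|u(t;v)\|^2\le C_T(1+\|v\|^2)$. The solutions define a Markovian Feller semigroup $\{P_t\}_{t\ge0}$; see \cite{DPZ}.

\begin{lemma}\label{lem:sector}
Let $K\ne0$ satisfy Assumption \ref{assu:K}, and set $A:=-K/\|K\|$. Then, for all $v$ in the complexification of $H$,
\[|\Im\langle Av,v\rangle|\le\eps\Re\langle Av,v\rangle,\qquad\|Av\|^2\le(1+\eps)^2\Re\langle Av,v\rangle.\]
\end{lemma}
\begin{proof}
We have $(i\check A)^2\le\eps^2\hat A^2$. The square root is operator monotone, so $\pm i\check A\le|i\check A|\le\eps\hat A$. For the second claim, use $\|Av\|\le(1+\eps)\|\hat Av\|$ and $\hat A^2\le\hat A$.
\end{proof}

The next example adapts the skew-symmetric example of \cite[Theorem 7]{KES}.

\begin{example}\label{ex:norm}
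Let $\alpha=\Lip(f)=1$, and let $f\in C^1$ have a derivative taking all values in $(0,1)$. Consider two populations of equal size with $K=-\Gcal O_\phi$ on $\R^2$, where $O_\phi$ is the rotation by $\phi=\arctan\eps$. Assumption \ref{assu:K} holds. Suppose that the drift is dissipative for an inner product $\langle P\cdot,\cdot\rangle$. Then $\langle P(I-KD)x,x\rangle\ge0$ for all $x$ and all diagonal $0\le D\le I$. The same holds for $P':=O_{\pi/2}^*PO_{\pi/2}$, and hence for $P+P'=(\operatorname{Tr}P)I$. Taking $D=\operatorname{diag}(1,0)$ gives
\[\Gcal\le\frac{2}{1-\cos\phi}=(4+o(1))\eps^{-2}.\]
\end{example}

\subsection{Assumptions for non-uniqueness}

\begin{assumption}\label{assu:sig}
The function $f$ is bounded, non-decreasing and non-constant. It has a bounded Lipschitz derivative, and $f(0)\neq0$.
\end{assumption}

The logistic function $f(s)=(1+e^{-s})^{-1}$ satisfies this assumption.

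\section{Existence and uniqueness of invariant measures}\label{sec:3}

\subsection{An estimate for the modulus}

For $s\in\R$ and $\tau:=e^s$, let $R_s$ be the convolution in time with $\frac\tau2e^{-\tau|t|}$. Its symbol $r_s(\omega)=\tau^2/(\tau^2+\omega^2)$ satisfies
\begin{equation}\label{eq:symbols}
\tau(1-r_s(\omega))=\tfrac12|\omega|\sech(s-\log|\omega|),\qquad\partial_sr_s(\omega)=\tfrac12\sech^2(s-\log|\omega|).
\end{equation}
For real $x\in W^{1,2}(\R)$, set
\[E_s(x):=\int r_s\,\omega^2|\tilde x|^2\,d\omega=\tau^2\langle x,(1-R_s)x\rangle,\qquad\Delta_s(x):=E_s(x)-E_s(|x|).\]
The next lemma shows that passing to $|x|$ loses little low frequency energy on average over $s$. Such differences are studied for fractional Sobolev norms in \cite{MN}.

\begin{lemma}\label{lem:modulus}
There is an absolute constant $C$ such that, for all real $x\in W^{1,2}(\R)$ and $s\in\R$,
\[|R_s\dot x|\le e^sR_s|x|,\qquad\Delta_s(x)\ge0,\qquad\int_{-\infty}^s\Delta_\sigma(x)\,d\sigma\le CE_s(x).\]
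\end{lemma}
\begin{proof}
The first claim follows by differentiating the kernel. The second follows from $\Delta_s(x)=4\tau^2\langle x^+,R_sx^-\rangle$. For the third, we may assume $s=0$ by scaling. The left-hand side then equals
\[\iint k(t-t')x^+(t)x^-(t')\,dt\,dt',\qquad k(t):=2\int_0^1\tau^2e^{-\tau|t|}\,d\tau\le1\wedge4|t|^{-3}.\]
Write $x=a+b$ with $a:=R_0x$. Plancherel's identity gives $\|\dot a\|^2+\|b\|^2=E_0(x)$. Both partial derivatives of $(p,q)\mapsto p^+q^-$ are bounded by $|p-q|$. Hence, with $\bar b:=|b(t)|+|b(t')|$,
\[x^+(t)x^-(t')\le a^+(t)a^-(t')+\bar b\,|a(t)-a(t')|+\bar b^2.\]
Since $\int(1+|t|)k(t)\,dt<\infty$, the last two terms contribute at most $C(\|b\|\|\dot a\|+\|b\|^2)$.

Let $d(t)$ be the distance from $t$ to the zeros of $a$. If $a(t)>0>a(t')$, then $|t-t'|\ge d(t)\vee d(t')$. Using $2|a(t)a(t')|\le a(t)^2+a(t')^2$, and then Hardy's inequality on each component of $\{a\neq0\}$, we obtain
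\[\iint k(t-t')a^+(t)a^-(t')\,dt\,dt'\le2\int_{\{a\ne0\}}\frac{a^2}{d^2}\,dt\le8\|\dot a\|^2.\qedhere\]
\end{proof}

The lemma extends to $x\in W^{1,2}(\R;H)$, with $|x|$ the pointwise modulus, by applying it at almost every point of $U$ and integrating.

\subsection{A growth bound}

We identify a bounded measurable function $D$ on $[0,\infty)\times U$ with a family of multiplication operators $D(t)$ on $H$.

\begin{proposition}[Growth bound]\label{prop:growth}
There is an absolute constant $C_0$ such that, for each sufficiently small $\eps$, there is $M_\eps<\infty$ with the following property. Let $K$ satisfy Assumption \ref{assu:K}, and let $0\le D\le L$ be measurable. Then every solution of $\dot x=KD(t)x$ satisfies
\[\|x(t)\|\le M_\eps e^{gL\|K\|t}\|x(0)\|,\quad t\ge0,\qquad\text{where}\quad g:=\frac{1+C_0N^{-1/3}}{G(\eps)}.\]
\end{proposition}
\begin{proof}
By scaling, let $L=\|K\|=1$, and set $A:=-K$. We take $\eps$ so small that $g\le\eps^2$. The letter $C$ denotes absolute constants which do not depend on $C_0$.

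\textbf{Step 1: Reduction.}
After multiplication by $e^{-gt}$, we have to bound solutions of $\dot x+gx+ADx=0$. Fix $T>0$, set $D:=0$ outside $[0,T]$, and set $x(t):=e^{gt}x(0)$ for $t<0$. Then $x\in W^{1,2}(\R;H)$, and with $y:=Dx$,
\[\dot x+gx+Ay=h:=2ge^{gt}x(0)\one_{\{t<0\}}.\]
Norms and inner products of functions of time are taken in $L^2(\R;H)$. We have $\|h\|^2=2g\|x(0)\|^2$ and $\|x(T)\|\le\|x(0)\|+(2g)^{-1/2}\|y\|$. So it suffices to prove $\|y\|\le C_\eps\|h\|$.

Write $X\preceq Y$ if $X\le Y+C_\eps\|h\|(\|h\|+\|y\|)$, with $C_\eps$ depending only on $\eps$. Since $0\le D\le1$,
\[P:=\langle x,y\rangle=\langle|x|,|y|\rangle\ge\|y\|^2.\]
It is therefore enough to show that $P\preceq0$.

\textbf{Step 2: Frequency variables.}
By Lemma \ref{lem:sector}, we can write
\[\langle A\tilde y(\omega),\tilde y(\omega)\rangle=(g^2+\omega^2)\,q(\omega)\,(1+i\theta(\omega)),\qquad q\ge0,\quad|\theta|\le\eps.\]
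Set $Q:=\int|\omega|q\,d\omega$ and $\Phi(s):=\int r_s\,\omega^2q\,d\omega$. The function $\Phi$ is non-decreasing, and
\begin{equation}\label{eq:total}
\Phi(s)\le\int\omega^2q\,d\omega\le\|y\|^2\le P.
\end{equation}
Split $x=x_0+x_1$, where $\tilde x_0:=-A\tilde y/(g+i\omega)$ and $\tilde x_1:=\tilde h/(g+i\omega)$. Both $g\|x_1\|$ and $\|\dot x_1\|$ are at most $\|h\|$, and $\|\dot x_0\|\le\|y\|$. Moreover, for a.e.\ $\omega$,
\[\langle\tilde x_0,\tilde y\rangle=-(g-i\omega)(1+i\theta)q,\qquad\|\tilde x_0\|^2\le(1+\eps)^2q.\]
It follows that
\begin{align}
P&\preceq\int(\eps|\omega|-g)q\,d\omega,\label{eq:P}\\
\Phi(s)&\preceq-\langle y,R_s\dot x\rangle+\eps gQ\qquad\text{uniformly in }s,\label{eq:Phi}\\
\int m\,\omega^2\|\tilde x\|^2\,d\omega&\preceq(1+\eps)^2\int m\,\omega^2q\,d\omega\qquad\text{whenever }0\le m\le C_\eps.\label{eq:m}
\end{align}
By Lemma \ref{lem:modulus},
\[-\langle y,R_s\dot x\rangle\le e^s\langle|y|,R_s|x|\rangle=e^sP-e^s\langle|y|,(1-R_s)|x|\rangle.\]
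For $s\le0$ we combine this with \eqref{eq:Phi} and \eqref{eq:symbols}, and for $s>0$ we use \eqref{eq:total}. This gives, uniformly in $s\in\R$,
\begin{equation}\label{eq:scale}
\Phi(s)\preceq(1\wedge e^s)P+\eps gQ+\frac12\int\sech(s-\log|\omega|)\,|\omega|\,\big\|\widetilde{|x|}\big\|\,\big\|\widetilde{|y|}\big\|\,d\omega.
\end{equation}

\textbf{Step 3: Averaging over scales.}
Set $\beta:=N^{-1/3}$, $s_1:=-(1-2\beta)N$ and $s_2:=-\beta N$. For $a\in(0,1)$ to be chosen, define
\[\varphi(s):=\begin{cases}\varphi(s_1)e^{\beta(s-s_1)},&s<s_1,\\ a(\beta^{-1}+s_2-s),&s_1\le s\le s_2,\\ a\beta^{-1}e^{-\beta(s-s_2)},&s>s_2.\end{cases}\]
Then $|\varphi'|\le\beta\varphi$ on $\R$, and $0\le-\varphi'\le a$ on $(s_1,\infty)$. Also $\varphi(s)\le\beta^{-1}e^{-1/\beta}e^{-\beta s}$ for all $s$. For small $\eps$, we therefore have
\[\int(1\wedge e^s)\varphi\,ds\le\beta,\qquad\eps g\int\varphi\,ds\le3N^2\eps^3\le\beta\eps.\]
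Since $\log\varphi$ is $\beta$-Lipschitz, $\int\sech=\pi$ and $\int\sech^2=2$, we get
\begin{gather*}
\frac12\int\varphi(s)\sech(s-\log|\omega|)\,ds\le\frac\pi2(1+C\beta)\varphi(\log|\omega|),\\
m(\omega):=-\int(\varphi^2)'r_s(\omega)\,ds=\int\varphi^2\partial_sr_s(\omega)\,ds\ge(1-C\beta)\varphi(\log|\omega|)^2.
\end{gather*}
Integrate \eqref{eq:scale} against $\varphi$, and use Young's inequality together with $\|y\|^2\le P$:
\begin{equation}\label{eq:averaged}
\int\varphi\Phi\,ds\preceq(1+\beta)P+\beta\eps Q+\frac{\pi^2}{16}(1+C\beta)\int m\,\omega^2\big\|\widetilde{|x|}\big\|^2\,d\omega.
\end{equation}
Define the non-negative quantities
\[I_-:=\int_{-\infty}^{s_1}(\varphi^2)'\Phi\,ds,\qquad I_+:=-\int_{s_1}^\infty(\varphi^2)'\Phi\,ds.\]
Monotonicity of $\Phi$ and the bound $-\varphi'\le a$ give
\begin{equation}\label{eq:Iplus}
\varphi(s_1)^2\Phi(s_1)\le I_+\le2a\int\varphi\Phi\,ds.
\end{equation}
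We have $(\varphi^2)'\le2\beta\varphi(s_1)^2\one_{\{s<s_1\}}$. Thus Lemma \ref{lem:modulus}, \eqref{eq:m} and \eqref{eq:Iplus} yield
\begin{align*}
\int m\,\omega^2\big\|\widetilde{|x|}\big\|^2\,d\omega&=\int m\,\omega^2\|\tilde x\|^2\,d\omega+\int(\varphi^2)'\Delta_s(x)\,ds\\
&\le\int m\,\omega^2\|\tilde x\|^2\,d\omega+C\beta\varphi(s_1)^2E_{s_1}(x)\\
&\preceq(1+\eps)^2\big((1+C\beta)I_+-I_-\big).
\end{align*}
Inserting this into \eqref{eq:averaged}, we obtain an absolute constant $C_1$, independent of $a$, with
\[\int\varphi\Phi\,ds+\frac{\pi^2}{16}I_-\preceq(1+\beta)P+\beta\eps Q+\frac{\pi^2}{16}(1+C_1\beta)I_+.\]
Choose $a:=8\pi^{-2}(1+C_1\beta)^{-1}$. By \eqref{eq:Iplus}, the last term is absorbed on the left, and
\begin{equation}\label{eq:Iminus}
\frac{\pi^2}{16}I_-\preceq(1+\beta)P+\beta\eps Q.
\end{equation}

\textbf{Step 4: Conclusion.}
If $|\omega|\le2\eps/\beta$ and $s\ge s_1-\beta N$, then $r_s(\omega)\ge1-\beta$ for small $\eps$. Furthermore,
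\[\int_{s_1-\beta N}^{s_1}(\varphi^2)'\,ds=(1-e^{-2/\beta})\varphi(s_1)^2\ge(1-C\beta)\frac{64N^2}{\pi^4}.\]
Hence $\frac{\pi^2}{16}I_-\ge\ell\int_{|\omega|\le2\eps/\beta}\omega^2q\,d\omega$ with $\ell:=(1-C\beta)4N^2/\pi^2$. Now \eqref{eq:Iminus}, \eqref{eq:total} and \eqref{eq:P} give
\[\beta P+\int\big(\beta+\ell\one_{\{|\omega|\le2\eps/\beta\}}\big)\omega^2q\,d\omega\preceq(1+3\beta)P+\beta\eps Q\preceq\int\big((1+4\beta)\eps|\omega|-g\big)q\,d\omega.\]
For $|\omega|>2\eps/\beta$ we have $(1+4\beta)\eps|\omega|\le\beta\omega^2$. For all $\omega$ we have $(1+4\beta)\eps|\omega|-g\le\ell\omega^2$, provided that $4\ell g\ge(1+4\beta)^2\eps^2$. This holds for small $\eps$ once $C_0$ is large enough. Therefore $P\preceq0$.
\end{proof}

If one uses only \eqref{eq:total} and \eqref{eq:P}, the last step requires $g>\eps^2/4$. This is the circle criterion.

\subsection{Exponential mixing}

Let $W_2$ be the quadratic Wasserstein distance on $H$. It dominates the Fortet--Mourier distance, in which exponential mixing is defined in \cite{OT}.

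\begin{theorem}[Uniqueness of the invariant measure]\label{thm:unique}
Let $\delta\in(0,1)$, and let $\eps$ be sufficiently small depending on $\delta$. There is $M=M(\eps,\delta)$ with the following property. Suppose that Assumptions \ref{assu:f} and \ref{assu:K} hold, that $\Gcal\le(1-\delta)G(\eps)$, and that $2M^2C_B\le\alpha$. Then
\begin{equation}\label{eq:sync}
\E\|u(t;v)-u(t;z)\|^2\le2M^2e^{-\delta\alpha t/2}\|v-z\|^2,\qquad v,z\in H,\ t\ge0.
\end{equation}
There is exactly one invariant probability measure $\mu$ on $H$. It has a finite second moment, and
\[W_2\big(P_t(v,\cdot),\mu\big)^2\le2M^2e^{-\delta\alpha t/2}\int_H\|v-z\|^2\,\mu(dz),\qquad v\in H,\ t\ge0.\]
\end{theorem}
\begin{proof}
Let $x:=u(\cdot;v)-u(\cdot;z)$. Then $F(u(t;v))-F(u(t;z))=D(t)x(t)$, where the difference quotient $D$ takes values in $[0,\Lip(f)]$. Set
\[x_1(t):=e^{-\alpha t}(v-z)+\int_0^te^{-\alpha(t-s)}\big[B(u(s;v))-B(u(s;z))\big]\,dW(s).\]
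The process $x_0:=x-x_1$ solves $\dot x_0=(-\alpha+KD)x_0+KDx_1$ pathwise, with $x_0(0)=0$. For small $\eps$ we have $g\Gcal\le1-\delta/2$. With $\gamma:=\delta\alpha/2$, Proposition \ref{prop:growth} and variation of constants give, almost surely,
\[\|x(t)\|\le\|x_1(t)\|+M_\eps\alpha G(\eps)\int_0^te^{-\gamma(t-s)}\|x_1(s)\|\,ds.\]
Fix $T>0$ and let $\Sigma:=\sup_{t\le T}e^{\gamma t}\E\|x(t)\|^2<\infty$. By It\^o's isometry,
\[\E\|x_1(t)\|^2\le e^{-\gamma t}\big(\|v-z\|^2+C_B\Sigma/\alpha\big),\qquad t\le T.\]
Minkowski's inequality now gives $\Sigma\le M^2(\|v-z\|^2+C_B\Sigma/\alpha)$ with $M:=1+4M_\eps G(\eps)/\delta$. This proves \eqref{eq:sync}.

By \eqref{eq:sync}, for large $t$ the map $P_t^*$ is a strict $W_2$-contraction of the complete space of probability measures with finite second moment. Its unique fixed point $\mu$ is invariant, because the maps $P_s^*$ commute. The stated bound follows from \eqref{eq:sync}. In particular, $P_t\phi\to\int\phi\,d\mu$ pointwise for every bounded Lipschitz $\phi$. By dominated convergence, every invariant probability measure equals $\mu$.
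\end{proof}

\section{Non-uniqueness of invariant measures}\label{sec:4}

\subsection{An unstable traveling wave}

Fix $\vartheta\in(0,1)$. In this subsection, constants may depend on $\vartheta$ but not on $\eps$, and $o(1)$ refers to $\eps\to0$. Let $\Hcal\subset L^2(\T)$ be the space of real trigonometric polynomials of degree at most $n_1:=\lceil N^2/\eps\rceil$. Let $e_1(t):=\pi^{-1/2}\cos t$. Define arcs $J_j:=[-1,0]$ for $j=1,2,3$ and $J_j:=[0,1]$ for $j=4,5,6$. The operator $\one_J$ on $L^2(\T)^6$ multiplies the $j$th component by $\one_{J_j}$.

\begin{lemma}\label{lem:test}
For small $\eps$ there are $\xi\in\Hcal$, $y=\one_Jy\in L^2(\T)^6$, and a vector of real Fourier multipliers $\sT:\Hcal\to L^2(\T)^6$ with $\|\sT\|\le1$, such that
\[\sT^*y=\xi',\qquad\|\xi-e_1\|=o(1),\qquad\|\one_J\sT\xi\|\le\frac{C\eps}{N^2},\qquad\|y\|^2\le(1+o(1))\frac{4N^2}{\pi^2\vartheta^2}.\]
\end{lemma}
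\begin{proof}
We construct functions $X_j$ vanishing on $J_j$ and functions $Y_j$ supported in $-J_j$ which satisfy \eqref{eq:q} and \eqref{eq:dominate} below. The lemma then follows quickly.

\textbf{Step 1: A sine series.}
There are a bounded random variable $r>0$ and a number $b_1>1$ such that $\Lambda(b):=\E e^{rb}$ satisfies
\begin{equation}\label{eq:riccati}
\Lambda'\ge\vartheta\Lambda^2\quad\text{on }[0,b_1].
\end{equation}
Indeed, an exponential variable with mean $\sqrt\vartheta$ gives $\Lambda'=\sqrt\vartheta\Lambda^2$ on $[0,\vartheta^{-1/2})$, and we truncate it at a high level. Set $\eta:=r/N$. For small $\eps$ we have $\eta\le\frac12$ and $\log n_1\le b_1N$. With $\zeta$ the Riemann zeta function, define
\begin{gather*}
S(t):=\frac1\pi\sum_{n\ge1}q_0(n)\sin nt,\qquad q_0(n):=\E\big[2\sin(\tfrac{\pi\eta}2)n^{\eta-2}\big]+N^{-1/2}n^{-3}+c_N\one_{\{n=1\}},\\
c_N:=-\E\big[2\sin(\tfrac{\pi\eta}2)\zeta(1-\eta)\big]-N^{-1/2}\zeta(2)=\pi+o(1).
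\end{gather*}
Let $k_a(t):=\one_{\{t>0\}}t^{a-1}/\Gamma(a)$, so that $k_a*k_b=k_{a+b}$. The expansion of the polylogarithm \cite[(25.12.12)]{DLMF} and the reflection formula for $\Gamma$ give, for $0<t<2\pi$,
\[\frac2\pi\sin(\tfrac{\pi\eta}2)\sum_{n\ge1}\frac{\sin nt}{n^{2-\eta}}=k_{2-\eta}(t)+\frac2\pi\sin(\tfrac{\pi\eta}2)\sum_{j\ge0}(-1)^j\zeta(1-\eta-2j)\frac{t^{2j+1}}{(2j+1)!}.\]
Here $|\zeta(1-\eta-2j)|\le C(2j)!(2\pi)^{-2j}$ for $j\ge1$, by the functional equation. Also $\sum n^{-3}\sin nt=\zeta(2)t-\pi t^2/4+t^3/12$. Hence $S-\E k_{2-\eta}$ is bounded in $C^3([0,4])$ uniformly in $\eps$. By the choice of $c_N$, it vanishes at $0$ together with its first derivative.

\textbf{Step 2: Factorization.}
Fix a smooth function $0\le\chi\le1$ supported in $(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. Fix a smooth $\psi$ on $[0,2\pi]$ with $\psi=1$ on $[0,\frac52]$ and $\psi(t)+\psi(2\pi-t)=1$. The convolution $(\chi k_{3/2-\eta})*(\chi k_{1/2})$ equals $k_{2-\eta}$ on $[0,\frac12]$ and vanishes outside $[0,2]$. It is smooth on $[\frac14,\infty)$, uniformly in $\eta$. Therefore
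\[Z:=\psi S-(\chi\E k_{3/2-\eta})*(\chi k_{1/2})\]
is supported in $[0,4]$, is uniformly bounded in $C^3([0,2\pi])$, and satisfies $Z(0)=Z'(0)=0$. In particular, $|\tilde Z(n)|\le C(1+|n|)^{-3}$.

Set $\kappa^2:=\pi\vartheta^2/(2N)$ and $h:=1/(N^3n_1)$. Define functions on $\T=[0,2\pi)$ by
\begin{align*}
X_1&:=\kappa\chi\E k_{3/2-\eta},&X_2&:=\kappa Z,&X_3&:=\kappa Z',\\
Y_1&:=\kappa^{-1}\chi k_{1/2}\one_{[h,1]},&Y_2&:=\kappa^{-1}\one_{[0,1]},&Y_3&:=\kappa^{-1}(1-t)\one_{[0,1]},
\end{align*}
and by $X_{j+3}(t):=-X_j(-t)$, $Y_{j+3}(t):=Y_j(-t)$. Then $X_j=0$ on $J_j$, and $Y_j$ is supported in $-J_j$.

For $1\le a\le\frac32$ we have $\widetilde{\chi k_a}(n)=(in)^{-a}+O(n^{-2})$, because the second derivative of $(1-\chi)k_a$ is bounded in $L^1(\R)$. So for $n\ge1$ and $b:=N^{-1}\log n$,
\begin{equation}\label{eq:X}
|\tilde X_1(n)|\le\kappa\big(\Lambda(b)n^{-3/2}+Cn^{-2}\big),\qquad|\tilde X_2(n)|+|\tilde X_3(n)|\le C\kappa n^{-2}.
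\end{equation}
Integration by parts gives $X_2*Y_2+X_3*Y_3=Z$. Without the cutoff at $h$, we would thus have $\sum_{j\le3}X_j*Y_j=\psi S$ and $\sum_{j\le6}X_j*Y_j=S$. With the cutoff, the latter sum is still real and odd, and $\kappa Y_1$ has changed by $O(h^{1/2})$ in $L^1$. Since $\tilde S(n)=-iq_0(n)$, there are real numbers $q(n)$ with
\begin{equation}\label{eq:q}
\sum_{j=1}^6\tilde X_j(n)\tilde Y_j(n)=-iq(n),\qquad|q(n)-q_0(n)|\le CN^{-3/2}n^{-2},\qquad1\le n\le n_1,
\end{equation}
and the sum vanishes at $n=0$. By \eqref{eq:riccati}, \eqref{eq:X} and $\Lambda\ge1$, uniformly in $1\le n\le n_1$,
\[q(n)\ge\frac{(\pi-o(1))\vartheta\Lambda(b)^2}{Nn^2}+\frac1{N^{1/2}n^3},\qquad n\sum_{j=1}^6|\tilde X_j(n)|^2\le\frac{\pi\vartheta^{3/2}\Lambda(b)^2}{Nn^2}+\frac C{Nn^3}.\]
Consequently, for small $\eps$,
\begin{equation}\label{eq:dominate}
n\sum_{j=1}^6|\tilde X_j(n)|^2<q(n),\qquad1\le n\le n_1.
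\end{equation}

\textbf{Step 3: Conclusion.}
Define $\xi\in\Hcal$ by $\tilde\xi(0):=N^{-1/4}$ and $\tilde\xi(\pm n):=\sqrt{q(n)/n}$. Since $q(1)\to\pi$ and $q(n)\le CN^{-1/2}n^{-2}$ for $n\ge2$, we have $\|\xi-e_1\|\to0$. Let $\sT_j$ have the symbol $\tilde X_j/\tilde\xi$. Then $\|\sT\|\le1$, by \eqref{eq:dominate} and $\sum_j|\tilde X_j(0)|^2\le C/N$.

Set $y_j(t):=Y_j(-t)$. By \eqref{eq:q}, $\sT^*y$ has mean zero, and its $n$th coefficient is $iq(n)/\tilde\xi(n)=in\tilde\xi(n)$. So $\sT^*y=\xi'$. Next, $\sT_j\xi$ is the projection of $X_j$ onto $\Hcal$, and $X_j$ vanishes on $J_j$. Hence \eqref{eq:X} gives
\[\|\one_J\sT\xi\|^2\le C\sum_{n>n_1}n^{-3+2\|r\|_\infty/N}\le Cn_1^{-2}.\]
Finally, $\|y\|^2\le2\kappa^{-2}(\pi^{-1}\log(1/h)+2)$ and $\log(1/h)=(1+o(1))N$.
\end{proof}

Call a measurable function $D(t)$ with values in the diagonal matrices with entries in $[0,1]$ a \emph{slope function}. The next proof combines two standard devices. One is the variational lower bound for a non-symmetric resolvent \cite{KLO}. The other turns a large resolvent into an eigenvalue of a nearby operator \cite{TE}.

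\begin{proposition}[An unstable network]\label{prop:matrix}
Let $\delta\in(0,1)$, and let $\eps$ be sufficiently small depending on $\delta$. There are a real $m\times m$ matrix $A$ without zero entries and a periodic slope function $D_*$ such that
\[\hat A>0,\qquad\|\check A\hat A^{-1}\|<\eps,\qquad\|A\|<(1+\delta)G(\eps),\]
and such that $\dot x=-x-AD_*(t)x$ has a Floquet multiplier of modulus greater than one.
\end{proposition}
\begin{proof}
Choose $\vartheta$ with $\vartheta^{-6}<1+\delta$ and apply Lemma \ref{lem:test}. Set
\[\ell:=\frac{4N^2}{\pi^2\vartheta^3},\qquad\lambda:=\frac{\vartheta\eps}2,\qquad L:=\frac\ell\lambda.\]
Then $L\|\one_J\sT\xi\|\le C$, so $\|L\one_J\sT\xi-y\|^2\le\ell$ for small $\eps$. By coercivity, there is $z\in\Hcal$ with
\begin{equation}\label{eq:resolvent}
\lambda z+z'+L\sT^*\one_J\sT z=e_1.
\end{equation}
Testing with $z$ and with $\xi$ gives
\[\langle e_1,z\rangle=\lambda\|z\|^2+L\|\one_J\sT z\|^2,\qquad\langle e_1,\xi\rangle=\lambda\langle z,\xi\rangle+\langle\one_J\sT z,L\one_J\sT\xi-y\rangle.\]
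By the Cauchy--Schwarz inequality, $\langle e_1,\xi\rangle^2\le\langle e_1,z\rangle(\lambda\|\xi\|^2+\lambda)$. Since $\langle e_1,z\rangle=\pi^{-1/2}\Re\tilde z(1)$, the number
\[\sigma:=\frac{\sqrt\pi}{(\lambda+i)\tilde z(1)}\qquad\text{satisfies}\qquad|\sigma|\le(\vartheta+o(1))\eps.\]
Let $\sM$ be the real multiplier on $\Hcal$ with symbol $(1-\sigma)^{-1}$ at $n=1$ and symbol $1$ at $n\neq\pm1$. By \eqref{eq:resolvent}, the first coefficient of $L\sT^*\one_J\sT z$ is $-(1-\sigma)(\lambda+i)\tilde z(1)$. Therefore
\[\lambda z+z'+L\sM\sT^*\one_J\sT z=0.\]
This says that the wave $z_t:=e^{\lambda t}z(\cdot+t)$ solves the $2\pi$-periodic equation
\begin{equation}\label{eq:wave}
\dot z_t=-L\sM\sT^*\one_{J-t}\sT z_t\quad\text{in }\Hcal.
\end{equation}
So \eqref{eq:wave} has the Floquet multiplier $e^{2\pi\lambda}$.

We now fix $\eps$ and discretize the circle. For $k>2n_1$, let $\sT_{(k)}:\Hcal\to\R^{6k}$ list the values of $\sqrt{2\pi/k}\,\sT z$ at $k$ equidistant points. Let the diagonal matrix $D_k(t)$ list the values of $\one_{J-t}$ at these points. Then $\sT_{(k)}^*\sT_{(k)}=\sT^*\sT$. By convergence of Riemann sums, $\sT_{(k)}^*D_k(t)\sT_{(k)}\to\sT^*\one_{J-t}\sT$ uniformly in $t$. For large $k$, the discretized equation \eqref{eq:wave} thus has a complex Floquet solution $z_t$ with multiplier of modulus greater than $e^{2\pi\vartheta\lambda}$. The function $x:=\sT_{(k)}z_t$ is not identically zero, since otherwise $z_t$ would be constant. It solves
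\[\dot x=-A_0D_k(t)x,\qquad A_0:=L\sT_{(k)}\sM\sT_{(k)}^*.\]
Clearly $\hat A_0\ge0$ and $\|A_0\|\le(1+o(1))L$. Since $\sT_{(k)}^*\sT_{(k)}$ is a Fourier multiplier, a comparison of the symbols of $\check\sM$ and $\hat\sM$ gives
\[\|\check A_0v\|\le\eps'\|\hat A_0v\|,\qquad\eps':=\tan|\arg(1-\sigma)|<\eps.\]
Set $A:=A_0/(\vartheta\lambda)$ and $D_*(t):=D_k(t/(\vartheta\lambda))$. Then $\|A\|\le(1+o(1))\vartheta^{-6}G(\eps)$, and the required multiplier exists. Adding a small positive multiple of the identity to $A$ gives $\hat A>0$ and $\|\check A\hat A^{-1}\|\le\eps'$. All the conditions are now open, so a further small perturbation removes the zero entries.
\end{proof}

\subsection{Random slopes and feedforward networks}

We work on the canonical space of a two-sided Brownian motion $W=(W_1,W_2)$. Let $\theta_t$ be the shift of increments, and let $\Fcal_t$ be generated by the increments up to time $t$. Set $\Xi:=\int_{-\infty}^0e^s\,dW(s)$, so that $\Xi\circ\theta_t$ is a stationary Ornstein--Uhlenbeck process in $\R^2$.

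Let $A$ and $D_*$ be as in Proposition \ref{prop:matrix}. For a slope function $D$, let $\Psi_D(t)$ be the fundamental matrix of $\dot x=-x-AD(t)x$. For $x\ne0$, the function $t\mapsto\log|\Psi_D(t)x|$ is Lipschitz with constant $c_0:=1+\|A\|$.

We replace $D_*$ by a stationary functional of the noise, which restarts $D_*$ at rare times. Each restart is randomized, so that it is unlikely to send the solution into a stable direction. This use of randomness is as in \cite{Y}.

\begin{lemma}\label{lem:random}
There are $T>0$ and a random slope function of the form $D_\circ(t)=D_\circ(0)\circ\theta_t$, with $D_\circ(0)$ being $\Fcal_0$-measurable, such that $\E\log|\Psi_{D_\circ}(T)x|\ge2$ for every $\Fcal_0$-measurable unit vector $x\in\R^m$.
\end{lemma}
\begin{proof}
For a pair of diagonal matrices $\mathsf d=(D_1,D_2)\in[0,1]^{2m}$, let $D^{\mathsf d}(t)$ equal $D_1$ on $[0,1)$, $D_2$ on $[1,2)$, and $D_*(t-2)$ afterwards. We first show that there are $c,C>0$ with
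\begin{equation}\label{eq:block}
\int_{[0,1]^{2m}}\log|\Psi_{D^{\mathsf d}}(t)x|\,d\mathsf d\ge ct-C,\qquad t\ge0,\quad|x|=1.
\end{equation}
Let $l$ be a left eigenvector of the monodromy matrix for the unstable multiplier. Then $|\Psi_{D_*}(t)x|\ge c_1e^{2ct}|lx|$ for some $c,c_1>0$. Consider the analytic function $\phi_x(\mathsf d):=le^{-AD_2}e^{-AD_1}x$. Its mixed derivative in $(D_2)_{ii}$ and $(D_1)_{jj}$ at zero is $(lA)_iA_{ij}x_j$, which is non-zero for some $i,j$. So the zero set of $\phi_x$ is null. By compactness of the unit sphere and dominated convergence,
\[p(\beta):=\sup_{|x|=1}\operatorname{Leb}\{\mathsf d:|\phi_x(\mathsf d)|\le\beta\}\to0\quad\text{as }\beta\to0.\]
The integrand in \eqref{eq:block} is at least $2ct-C_\beta$ where $|\phi_x|>\beta$, and at least $-c_0t$ everywhere. Choosing $\beta$ with $p(\beta)(2c+c_0)\le c$ proves \eqref{eq:block}.

Set $T_0:=1+2C/c$. Call $\tau$ a \emph{restart time} if $t\mapsto\Xi_1\circ\theta_t$ vanishes at $\tau-T_0$ and has no zero in $(\tau-T_0,\tau]$. Restart times are more than $T_0$ apart. By ergodicity, they are almost surely unbounded in both directions. To each restart time $\tau$ attach $\mathsf d_\tau\in[0,1]^{2m}$, obtained by applying the Gaussian distribution function to the normalized increments of $W_2$ over $2m$ equal parts of $[\tau-1,\tau]$. Set $D_\circ(t):=D^{\mathsf d_\tau}(t-\tau)$, where $\tau$ is the last restart time not after $t$. This process has the required form.

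Condition on $\Fcal_0$ and $W_1$, which fixes $x$ and all restart times. For a restart time $\tau\ge1$, the variable $\mathsf d_\tau$ is then uniform and independent of $\Psi_{D_\circ}(\tau)x$. Let $\tau_1$ be the first such time. We apply \eqref{eq:block} on each of the at most $1+T/T_0$ intervals which begin at a restart time in $[\tau_1,T]$. This gives
\[\E\log|\Psi_{D_\circ}(T)x|\ge\tfrac c2T-C-(c+c_0)\E(\tau_1\wedge T).\]
Since $\E(\tau_1\wedge T)=o(T)$, the claim holds for large $T$.
\end{proof}

A \emph{feedforward network} is a finite system
\begin{equation}\label{eq:ff}
dv=(-v+\mathsf WF(v))\,dt+\mathsf b\,dW
\end{equation}
with $\mathsf W$ strictly lower triangular, where $F$ acts componentwise. Solving one component after the other gives an adapted stationary solution $v^0(t)=v^0(0)\circ\theta_t$. A \emph{readout} is a random variable $\sum_ic_if(v_i^0(0))$ coming from some feedforward network. On $L^2(\Fcal_0)$, define
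\[\Lcal\phi:=\int_0^\infty e^{-s}\,\phi\circ\theta_{-s}\,ds.\]
This is the resolvent of a strongly continuous semigroup of isometries, so it is a contraction with dense range. The following lemma is a variant of the classical approximation theorems \cite{BC,Cy}.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{assu:sig}, the set $\{\Lcal\phi:\phi\text{ is a readout}\}$ is dense in $L^2(\Fcal_0)$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the closure of the set of readouts. It is a linear space, since networks can be placed side by side. It suffices to show that $\mathcal C=L^2(\Fcal_0)$. Let $\mathcal P$ be the closure of $\{\Lcal\phi+b\cdot\Xi:\phi\in\mathcal C,\ b\in\R^2\}$. Appending one unit to a network shows that $f(\mathcal P)\subset\mathcal C$.

Since $f(0)\ne0$, the constants lie in $\mathcal C$, and hence in $\mathcal P$. Choose $a$ with $f'(a)>0$. For $\psi\in\mathcal P$ we have $(f(a+s\psi)-f(a))/s\to f'(a)\psi$ in $L^2$ as $s\to0$. Thus $\mathcal P\subset\mathcal C$, and so $\Lcal\mathcal P\subset\mathcal P$. It follows that $\mathcal P$ contains
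\[\Lcal^k\Xi_i=\frac1{k!}\int_{-\infty}^0|s|^ke^s\,dW_i(s),\qquad k\ge0,\quad i=1,2.\]
By completeness of the Laguerre functions, $\mathcal P$ contains every Wiener integral $\gamma$ over $(-\infty,0]$. For $\gamma\ne0$, letting $s\to\infty$ in $f(s(\gamma-c))$ gives $\one_{\{\gamma>c\}}\in\mathcal C$ for all $c\in\R$. Hence $\mathcal C$ contains all $\cos\gamma$ and $\sin\gamma$, and these are total in $L^2(\Fcal_0)$.
\end{proof}

\subsection{Two invariant measures}\label{subsec:two}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
By rescaling time and moving a factor from $f$ to $K$, we may assume $\alpha=\Lip(f)=1$. Take $A$ from Proposition \ref{prop:matrix}, and $T$ and $D_\circ$ from Lemma \ref{lem:random}.

\textbf{Step 1: A finite network.}
By variation of constants, there is $C_T$ such that, for all slope functions $D,D'$ and all unit vectors $x$,
\begin{equation}\label{eq:robust}
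\big|\log|\Psi_D(T)x|-\log|\Psi_{D'}(T)x|\big|\le C_T\int_0^T\|D(t)-D'(t)\|\,dt.
\end{equation}
Since $f$ is bounded, $f'$ takes every value in $(0,1)$. So $D_\circ(0)$ is a uniform limit of matrices $\operatorname{diag}f'(\psi)$ with $\psi$ finitely valued and $\Fcal_0$-measurable. As $f'$ is Lipschitz, Lemma \ref{lem:approx} yields a network \eqref{eq:ff} with $m'$ units and a matrix $\mathsf C$ such that
\begin{equation}\label{eq:input}
\E\|\operatorname{diag}f'(\psi)-D_\circ(0)\|<\frac1{2TC_T},\qquad\psi:=\Lcal\big(\mathsf CF(v^0(0))\big).
\end{equation}
For $0<\kappa<\|A\|$, consider the following system for $(v,u^+,u^-)\in\R^{m'}\times\R^m\times\R^m$:
\begin{equation}\label{eq:network}
\begin{aligned}
dv&=\big(-v+(\mathsf W-\kappa)F(v)\big)\,dt+\mathsf b\,dW,\\
\dot u^\pm&=-u^\pm-\tfrac\kappa2\big(F(u^+)+F(u^-)\big)\mp\tfrac12A\big(F(u^+)-F(u^-)\big)+\mathsf CF(v).
\end{aligned}
\end{equation}
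Set $\bar u:=\frac12(u^++u^-)$ and $x:=\frac12(u^+-u^-)$. Then
\begin{equation}\label{eq:x}
\dot x=-x-AD(t)x,\qquad D_{ii}:=\frac12\int_{-1}^1f'(\bar u_i+sx_i)\,ds.
\end{equation}
Fix any deterministic initial datum. Since $f$ is bounded, the laws of the solution are tight, and $|x(t)|$ is bounded by a deterministic constant. By the Krylov--Bogoliubov theorem, every limit point of the time-averaged laws is invariant. Starting from $x(0)=0$, we obtain an invariant measure concentrated on $\{x=0\}$.

\textbf{Step 2: A second invariant measure.}
Now let $x(0)\neq0$. The process $\psi_t:=\psi\circ\theta_t$ solves $\dot\psi_t=-\psi_t+\mathsf CF(v^0(t))$. As $f$ is bounded and Lipschitz, induction along the triangular structure gives
\[\limsup_{t\to\infty}\big(|v(t)-v^0(t)|+|\bar u(t)-\psi_t|\big)\le C\kappa\quad\text{a.s.},\]
where $C$ is deterministic and independent of $\kappa$. Fix $\kappa$ small. By \eqref{eq:input}, \eqref{eq:x} and Fatou's lemma for bounded variables, we then have for all large $t$
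\[\E\|D(t)-D_\circ(t)\|\le\frac1{TC_T}+\Lip(f')\,\E|x(t)|.\]
The unit vector $x(kT)/|x(kT)|$ is $\Fcal_{kT}$-measurable. So Lemma \ref{lem:random}, shifted by $kT$, and \eqref{eq:robust} give for all large integers $k$
\[\E\log|x((k+1)T)|-\E\log|x(kT)|\ge1-C_T\Lip(f')\int_{kT}^{(k+1)T}\E|x(t)|\,dt.\]
The expectations on the left are finite and bounded above uniformly in $k$. Summing over $k$, we find
\[\liminf_{t\to\infty}\frac1t\int_0^t\E|x(s)|\,ds>0.\]
Since $|x(t)|$ is bounded, every limit point of the time-averaged laws gives positive mass to $\{x\ne0\}$. Hence \eqref{eq:network} has at least two invariant probability measures.

\textbf{Step 3: The kernel.}
Let $(w_{ij})$ be the coupling matrix of \eqref{eq:network}. Partition $[0,1]$ into intervals $U_i$, one for each unit. Set $w:=w_{ij}/|U_j|$ on $U_i\times U_j$, and let $B$ act on $U_i$ by the noise coefficient of unit $i$. The functions which are constant on each $U_i$ form an invariant subspace for \eqref{eq:model}, on which \eqref{eq:model} coincides with \eqref{eq:network}. So \eqref{eq:model} has at least two invariant probability measures, whatever the lengths $|U_i|$.

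The operator $K$ vanishes on the orthogonal complement of this subspace. In the orthonormal basis $|U_i|^{-1/2}\one_{U_i}$, it has the entries $w_{ij}(|U_i|/|U_j|)^{1/2}$. Choose the lengths proportional to $s^i$ for the unit $v_i$, and to $s^{m'+1}$ for all units $u^\pm_i$. As $s\to0$, the entries coming from $\mathsf W$ and $\mathsf C$ tend to zero, while the others do not change. The limiting matrix $K_0$ is orthogonally equivalent to
\[-\big(\kappa I_{m'}\oplus\kappa I_m\oplus A\big).\]
It satisfies $\hat K_0<0$, $\|\check K_0\hat K_0^{-1}\|<\eps$ and $\|K_0\|<(1+\delta)G(\eps)$. These conditions are open. So for small $s>0$, Assumption \ref{assu:K} holds and $\Gcal<(1+\delta)G(\eps)$.

\textbf{Step 4: The field without noise.}
We use the classical Lur'e functional, as in \cite{FT}. Brouwer's theorem gives an equilibrium $u_*=KF(u_*)$. For a solution $u$ with $B=0$, set $x:=u-u_*$, $y:=F(u)-F(u_*)$ and
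\[\mathcal E:=\int_0^1\int_0^{x(p)}\big(f(u_*(p)+s)-f(u_*(p))\big)\,ds\,dp.\]
Then $\frac12\|y\|^2\le\mathcal E\le\langle x,y\rangle\le\|x\|^2$ and $\dot{\mathcal E}=\langle y,-x+Ky\rangle\le-\mathcal E$. Thus $\|y(t)\|\le\sqrt2e^{-t/2}\|x(0)\|$. Since $\dot x=-x+Ky$, it follows that $\|x(t)\|\le Ce^{-t/2}\|x(0)\|$.
\end{proof}

In this example, the nonlocal space $H_1=\operatorname{ran}(-\hat K)^{1/2}$ of \cite{KT,OT} is exactly the space of step functions from Step 3. The noise takes values in $H_1$, and both invariant measures are concentrated on $H_1$. So uniqueness fails even within the class of measures for which \cite[Subsection 4.4]{OT} obtains it in the symmetric case.

\begin{thebibliography}{99}
\bibitem{Amari} S. Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybern. 27 (1977).
\bibitem{BBP} J. Bedrossian, A. Blumenthal and S. Punshon-Smith, \emph{Non-uniqueness of stationary measures for stochastic systems with almost surely invariant manifolds}, arXiv:2505.22903.
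\bibitem{BC} S. Boyd and L. O. Chua, \emph{Fading memory and the problem of approximating nonlinear operators with Volterra series}, IEEE Trans. Circuits Syst. 32 (1985).
\bibitem{CGDRB} V. Centorrino, A. Gokhale, A. Davydov, G. Russo and F. Bullo, \emph{Euclidean contractivity of neural networks with symmetric weights}, arXiv:2302.13452.
\bibitem{CZH} M. Coti Zelati and M. Hairer, \emph{A noise-induced transition in the Lorenz system}, arXiv:2004.12815.
\bibitem{Cy} G. Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems 2 (1989).
\bibitem{DPZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.
\bibitem{D} R. G. Douglas, \emph{On majorization, factorization, and range inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc. 17 (1966).
\bibitem{FI} O. Faugeras and J. Inglis, \emph{Stochastic neural field equations: a rigorous footing}, J. Math. Biol. 71 (2015).
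\bibitem{FT} M. Forti and A. Tesi, \emph{New conditions for global stability of neural networks with application to linear and quadratic programming problems}, IEEE Trans. Circuits Syst. I 42 (1995).
\bibitem{GPKB} A. Gokhale, A. V. Proskurnikov, Y. Kawano and F. Bullo, \emph{Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning}, arXiv:2604.00119.
\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.
\bibitem{KES} L. Kozachkov, M. Ennis and J.-J. Slotine, \emph{RNNs of RNNs: recursive construction of stable assemblies of recurrent neural networks}, arXiv:2106.08928.
\bibitem{KR} C. Kuehn and M. G. Riedler, \emph{Large deviations for nonlocal stochastic neural fields}, J. Math. Neurosci. 4 (2014).
\bibitem{KT} C. Kuehn and J. M. T\"olle, \emph{A gradient flow formulation for the stochastic Amari neural field model}, J. Math. Biol. 79 (2019).
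\bibitem{MR} A. Megretski and A. Rantzer, \emph{System analysis via integral quadratic constraints}, IEEE Trans. Automat. Control 42 (1997).
\bibitem{MN} R. Musina and A. I. Nazarov, \emph{A note on truncations in fractional Sobolev spaces}, Bull. Math. Sci. 9 (2019).
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, \url{https://dlmf.nist.gov}.
\bibitem{OT} A.-M. Otsetova and J. M. T\"olle, \emph{Ergodicity for stochastic neural field equations}, Appl. Math. Optim. (2026), arXiv:2505.14012.
\bibitem{RBBC} W. Retnaraj, S. Betteti, F. Bullo and J. Cort\'es, \emph{Global stability certificates for asymmetric firing-rate networks}, arXiv:2612.15707.
\bibitem{TE} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.
\bibitem{Y} L.-S. Young, \emph{Random perturbations of matrix cocycles}, Ergodic Theory Dynam. Systems 6 (1986).
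\bibitem{Z} G. Zames, \emph{On the input-output stability of time-varying nonlinear feedback systems, Part II}, IEEE Trans. Automat. Control 11 (1966).
\end{thebibliography}

\end{document}
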